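\documentclass[12pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,parskip}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\Nt}{N(\boldsymbol{\theta})}

\title{An Elementary Proof of the Error Bound for\\ Clifford Data Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise biases the expectation values measured on a quantum device. Clifford Data Regression reduces this bias with a linear model fitted on classically simulable circuits. P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa bounded the error of the model on the target circuit by means of Rademacher complexity. This work obtains their theorem from the scalar Hoeffding inequality, a one-line averaging argument and the Cauchy--Schwarz inequality. The hypotheses are unchanged, and the statistical term of the bound becomes at least three times smaller. A short derivation of their lower bound on the number of measurements is also included, with a correction in a boundary case.
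\end{abstract}

\section{Introduction}

Quantum error mitigation (QEM) aims to recover noiseless expectation values from noisy experiments without paying the hardware cost of error correction. Its best-known forms are probabilistic error cancellation and zero noise extrapolation (ZNE) \cite{temme,li}. The first needs an accurate description of the noise, and the second needs a model of how the result varies with the noise level.

Learning-based methods extract such information from data \cite{strikis,czarnik,lowe}. In Clifford Data Regression (CDR), a linear model is fitted on near-Clifford circuits, whose ideal values can be computed, and is then applied to the target circuit. Since the target is not among the training circuits, the last step needs a justification. The works just cited show by linearity that a model that is exact on all the Clifford substitutes of a circuit is exact on the circuit itself.

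P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa \cite[Theorem 1]{ppf} made this statement quantitative, allowing a finite training set and a nonzero training error. Their proof, the only one known to us, starts from the Rademacher generalization bound, which rests on symmetrization and McDiarmid's inequality \cite{mohri}. It then uses Talagrand's contraction lemma, the Rademacher complexity of kernel classes, and a union bound over an infinite sequence of coefficient balls. A later guarantee of Chen et al.\ \cite{chen} concerns a different training distribution and the squared error averaged over rotation angles, rather than the error on a given circuit.

Here we prove the theorem of \cite{ppf} without any of those tools. The generalization gap of every linear model is an inner product with one and the same random vector, so only the length of that vector matters. Each of its coordinates obeys Hoeffding's inequality. A union bound over the coordinates would lose a logarithm of the dimension and would not recover the theorem. However, the squared length depends only on the \emph{average} of the squared coordinates, and an average inherits an exponential tail from its terms, however dependent they are.

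The ingredients have precedents. The linearity step is that of \cite{strikis,czarnik,lowe} and \cite[Lemma 3]{ppf}, phrased as quasiprobability sampling \cite{temme,bennink}. Controlling linear functions through the error of an empirical mean vector is standard, although that error is usually bounded with McDiarmid's inequality \cite{shawe} or a vector martingale inequality \cite{pinelis}. The averaging step that replaces these is equivalent to Mattner's observation that $e$ times the geometric mean of $p$-values is a $p$-value \cite{mattner,vovk}. Our contribution is to show that these elementary facts are enough, and we prove each of them.

Section \ref{sec:framework} sets up CDR, and Section \ref{sec:features} recalls the feature maps. The bounds are stated and discussed in Section \ref{sec:analysis}, and Section \ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{General Framework of CDR}\label{sec:framework}

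We keep the notation of \cite{ppf}. Fix an $n$-qubit observable $O$ with spectral norm $\|O\|_2$, and let $\rho_0=|0\rangle\langle0|^{\otimes n}$. The quantity of interest for a circuit $U$ is $f(U)=\Tr(OU\rho_0U^\dagger)$. The device runs $J$ modified versions of $U$, whose noisy channels are $\tilde{\mathcal P}_1(U),\dots,\tilde{\mathcal P}_J(U)$. They define the feature vector
\begin{equation}
\bp_\infty(U)=\Big[1,\ \Tr\big(O\,\tilde{\mathcal P}_1(U)(\rho_0)\big),\ \dots,\ \Tr\big(O\,\tilde{\mathcal P}_J(U)(\rho_0)\big)\Big]^T .
\end{equation}
Replacing each trace by the mean of $N$ measurements gives the empirical feature vector $\bp(U)$. The residual of a coefficient vector $\ba\in\mathbb R^{J+1}$ on $U$ is
\begin{equation}
r_{\ba}(U)=f(U)-\ba^T\bp_\infty(U).
\end{equation}
CDR selects a vector $\hat{\ba}$ by ridge regression on training data $\{\bp(W_i),f(W_i)\}_{i=1}^S$. The way in which $\hat{\ba}$ is selected plays no role below.

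\subsection{Training Circuits}\label{sec:training}

The circuit $U$ consists of CNOT gates and rotations $R_P(\theta)=e^{-\mathrm{i}\theta P/2}$ with $P\in\{X,Y,Z\}$. Taking $\sqrt P=R_P(\pi/2)$ up to a phase, one has \cite{bennink}
\begin{equation}\label{eq:decomposition}
R_P(\theta)\rho R_P(\theta)^\dagger=w_1(\theta)\,\rho+w_2(\theta)\,P\rho P+w_3(\theta)\,\sqrt P\rho\sqrt P^{\,\dagger},
\end{equation}
where
\[
w_1(\theta)=\frac{1+\cos\theta-\sin\theta}{2},\qquad
w_2(\theta)=\frac{1-\cos\theta-\sin\theta}{2},\qquad
w_3(\theta)=\sin\theta .
\]
Indeed, both sides equal $\frac{1+\cos\theta}{2}\rho+\frac{1-\cos\theta}{2}P\rho P-\frac{\mathrm{i}\sin\theta}{2}[P,\rho]$.

Some rotations of $U$ are retained in all training circuits. If they are chosen at random, we condition on that choice. Let $\theta_1,\dots,\theta_L$ be the angles of the others. Independently for each $k$, the $k$th of these rotations is replaced by $I$, $P$ or $\sqrt P$, where $P$ is its axis, with probabilities $|w_a(\theta_k)|/\gamma_k$ for $a=1,2,3$. Here
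\begin{equation}
\gamma_k=|w_1(\theta_k)|+|w_2(\theta_k)|+|w_3(\theta_k)|,\qquad\text{and we set}\qquad \Nt=\prod_{k=1}^L\gamma_k .
\end{equation}
The law of the resulting circuit $W$ is denoted by $D(U)$. We write $s_k$ for the sign of the coefficient selected at position $k$, and $s(W)=s_1\cdots s_L$.

\section{Feature Maps}\label{sec:features}

The error bound of \cite{ppf} covers three choices of the modified circuits. The \emph{ZNE-based} map, which follows \cite{lowe}, adds pairs of CNOT gates after prescribed CNOT gates. The \emph{insertion} map adds a fixed circuit $V^{t_j}$ at a prescribed position. The \emph{insertion-ZNE} map does both.

As in \cite{ppf}, a noisy circuit is the composition of its noisy gates, and the same additions are made to $U$ and to the training circuits. The only property of the three maps that we use is that each substituted gate appears exactly once in each modified circuit, with all other gates held fixed.

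\section{Performance Analysis}\label{sec:analysis}

We first give the upper bound on the error, which is the main result. We then turn to the lower bound on the number of measurements, which is independent of it.

\subsection{Upper Bound on the Estimation Error}

\begin{theorem}\label{thm:main}
Let $W_1,\dots,W_S$ be independent samples from $D(U)$, let $\|O\|_2\ge1$, and let $0<\delta<1$. Suppose that the device implements every 1-qubit gate $\mathcal G$ as $\mathcal N\circ\mathcal G$ for a common channel $\mathcal N$, and fix any of the feature maps of Section \ref{sec:features}. With probability at least $1-\delta$, all $\ba\in\mathbb R^{J+1}$ satisfy
\begin{equation}\label{eq:new}
|r_{\ba}(U)|\le\frac{\Nt}{S}\left|\sum_{i=1}^S s(W_i)\,r_{\ba}(W_i)\right|
+\Nt\|O\|_2\sqrt{\frac{2(1+\|\ba\|_2^2)(J+2)}{S}\ln\frac{2e}{\delta}} .
\end{equation}
On the same event, every $\hat{\ba}\ne\boldsymbol0$ satisfies
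\begin{equation}\label{eq:old}
\begin{split}
|r_{\hat{\ba}}(U)|\le{}&\frac{\Nt}{S}\sum_{i=1}^S|r_{\hat{\ba}}(W_i)|\\
&+\frac{\lceil\|\hat{\ba}\|_2\rceil\,\|O\|_2\,\Nt\sqrt{J+1}}{\sqrt S}
\left(2+\sqrt{72\ln\frac{8\lceil\|\hat{\ba}\|_2\rceil^2}{\delta}}\right).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The argument is given in Appendix \ref{app:main}.
\end{proof}

Inequality \eqref{eq:old} is Theorem 1 of \cite{ppf}. Its right-hand side is undefined at $\hat{\ba}=\boldsymbol0$, a case that is also excluded in \cite[Lemma 4]{ppf} and is covered by \eqref{eq:new}. The event in the theorem does not depend on the coefficients, so $\hat{\ba}$ may be any function of the training circuits and of the measurement outcomes.

The last term of \eqref{eq:new} is at most one third of the last term of \eqref{eq:old}. Moreover, the norm of the coefficients no longer appears inside the logarithm. That dependence came from the union bound over coefficient balls.

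\subsection{Information-Theoretic Lower Bound}

The second theorem of \cite{ppf} shows that stronger noise requires more measurements. Let $G$ be uniform on $\{1,\dots,M\}$ with $M\ge2$, and let the target be $U_G$. The training circuits may now be generated by any rule. For an estimator $\hat f$ that is a function of $\bp(U_G)$ and the training data, put
\begin{equation}
P_\epsilon=\Prob\big(|\hat f-f(U_G)|>\epsilon\big),\qquad
\beta(S)=\frac{I\big(G;f(W_1),\dots,f(W_S)\big)}{\log M}.
\end{equation}
Here $\log$ and all information quantities are in base 2, and $h$ will denote the binary entropy.

\begin{theorem}\label{thm:lower}
Suppose that $|f(U_i)-f(U_j)|>2\epsilon$ for $i\ne j$, and let $0\le p<1$. Then
\begin{equation}\label{eq:lower}
\frac{(1-P_\epsilon-\beta(S))\log M-h(P_\epsilon)}{n\,\eta}\le NJ(S+1)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] Every executed circuit is the ideal one followed by $\rho\mapsto(1-p)\rho+pI/2^n$, and $\eta=1-p$.
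\item[(ii)] Every executed circuit has $d$ unitary layers, each followed by $D_p^{\otimes n}$, where $D_p(\rho)=(1-p)\rho+p\Tr(\rho)I/2$, and $\eta=(1-p)^{2d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is given in Appendix \ref{app:lower}.
\end{proof}

The statement in \cite{ppf} also admits a separation of exactly $2\epsilon$, but it fails in that case. Take $n=N=J=S=\epsilon=1$, $O=Z$, $U_1=I$, $U_2=X$, and a training circuit independent of $G$. The estimator $\hat f=0$ has $P_\epsilon=0$, so case (i) would give $1/(1-p)\le2$ for every $p<1$. Equality can be admitted, with the same proof, if $P_\epsilon$ counts errors of size at least $\epsilon$.

\section{Conclusions}\label{sec:conclusions}

The error bound for CDR follows from two facts. Signed training circuits give an unbiased estimate of the label and the features of the target, and the error of this one estimate controls all linear models at once. Scalar concentration is enough to bound that error. The argument does not reduce the factor $\Nt$, which can be exponential in the number of substituted rotations. Like the original theorem, it also does not cover the geometric feature map of \cite{ppf}, in which each substituted gate appears several times.

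\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The only concentration result needed is Hoeffding's inequality \cite{hoeffding}: if $\bar Y$ is the mean of $S$ independent copies of a random variable $Y\in[-B,B]$, then\footnote{For completeness, let $\psi(\lambda)=\ln\E e^{\lambda(Y-\E Y)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)\le B^2$ because it is the variance of $Y$ under a tilted law. Hence $\psi(\lambda)\le\lambda^2B^2/2$. Markov's inequality with $\lambda=x/B^2$ gives $\Prob(\bar Y-\E Y>x)\le e^{S(\psi(\lambda)-\lambda x)}\le e^{-Sx^2/(2B^2)}$ for $x\ge0$. The same holds for $-Y$.}
\begin{equation}\label{eq:hoeffding}
\Prob\left(\frac{S(\bar Y-\E Y)^2}{2B^2}>u\right)\le2e^{-u}\qquad\text{for all }u\ge0 .
\end{equation}
Put $B=\|O\|_2\ge1$, and collect the label and the features of a circuit in one vector,
\[
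\bz(W)=\big[f(W),\ \bp_\infty(W)^T\big]^T\in[-B,B]^{J+2}.
\]

\begin{lemma}\label{lem:unbiased}
Under the hypotheses of Theorem \ref{thm:main}, $\ \bz(U)=\Nt\,\E_{W\sim D(U)}[s(W)\bz(W)]$.
\end{lemma}

\begin{proof}
Let $\mathcal G_k$ be the ideal channel of the gate placed at the $k$th substituted position. Since the noise does not depend on which gate is placed there, each coordinate of $\bz(W)$ has the form
\[
\Tr\big(O'\,\Lambda_L\circ\mathcal G_L\circ\cdots\circ\Lambda_1\circ\mathcal G_1\circ\Lambda_0(\rho_0)\big)
\]
with $O'\in\{O,I\}$ and fixed channels $\Lambda_0,\dots,\Lambda_L$. This expression is linear in each $\mathcal G_k$, so multiplying it by $\Nt s(W)$ replaces each $\mathcal G_k$ by $\gamma_ks_k\mathcal G_k$. These random maps are independent, and by \eqref{eq:decomposition} their means are the original rotation channels. The expectation is therefore the corresponding coordinate of $\bz(U)$.
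\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
\bD=\frac{\bz(U)}{\Nt}-\frac1S\sum_{i=1}^Ss(W_i)\bz(W_i),\qquad
T_j=\frac{S\Delta_j^2}{2B^2},\qquad
T=\frac1{J+2}\sum_{j=1}^{J+2}T_j .
\]
By Lemma \ref{lem:unbiased} and \eqref{eq:hoeffding}, $\Prob(T_j>u)\le2e^{-u}$ for each $j$. Let $t=\ln(2/\delta)$ and $x_+=\max\{x,0\}$. Then
\begin{equation}\label{eq:average}
\Prob(T>t+1)\le\E(T-t)_+\le\frac1{J+2}\sum_{j=1}^{J+2}\E(T_j-t)_+\le\int_t^\infty2e^{-u}\,du=\delta ,
\end{equation}
where the three inequalities use, in order, Markov's inequality, the convexity of $x_+$, and the identity $\E(T_j-t)_+=\int_t^\infty\Prob(T_j>u)\,du$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:norm}
\|\bD\|_2^2\le\frac{2B^2(J+2)}{S}\ln\frac{2e}{\delta}.
\end{equation}
For every $\ba$ we have $r_{\ba}=[1,-\ba^T]\,\bz$, so the Cauchy--Schwarz inequality gives
\begin{equation}
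\left|\frac{r_{\ba}(U)}{\Nt}-\frac1S\sum_{i=1}^Ss(W_i)\,r_{\ba}(W_i)\right|
=\big|[1,-\ba^T]\,\bD\big|\le\sqrt{1+\|\ba\|_2^2}\;\|\bD\|_2 .
\end{equation}
Together with \eqref{eq:norm}, this proves \eqref{eq:new}.

Finally, let $A=\lceil\|\hat{\ba}\|_2\rceil\ge1$. Since $1+\|\hat{\ba}\|_2^2\le2A^2$, $J+2\le2(J+1)$ and $2e\le8A^2$, the last term of \eqref{eq:new} at $\ba=\hat{\ba}$ is at most
\[
\frac{AB\,\Nt\sqrt{J+1}}{\sqrt S}\sqrt{8\ln\frac{8A^2}{\delta}} .
\]
The triangle inequality applied to the first term now gives \eqref{eq:old}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We keep the Fano strategy of \cite{ppf}, but handle the target and training measurements together by comparing every measured state with $\tau=I/2^n$. This comparison is familiar from other QEM lower bounds \cite{takagi,quek}. We use the convexity of the relative entropy $D(\cdot\|\cdot)$ and its monotonicity under measurement. For case (ii) we quote, as \cite{ppf} does, the contraction inequality \cite{kastoryano,beigi}
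\begin{equation}\label{eq:contraction}
D\big(D_p^{\otimes n}(\sigma)\,\|\,\tau\big)\le(1-p)^2D(\sigma\|\tau)\qquad\text{for every $n$-qubit state }\sigma .
\end{equation}

\begin{proof}
A pure state $\sigma$ has $D(\sigma\|\tau)=n$, and unitaries preserve $D(\cdot\|\tau)$. Hence every measured state $\rho$ has $D(\rho\|\tau)\le n\eta$, by convexity in case (i) and by $d$ applications of \eqref{eq:contraction} in case (ii).

Let $\bX$ list all $K=NJ(S+1)$ measurement outcomes, let $C=(G,W_1,\dots,W_S)$, and let $Q$ be the law of the outcome when $O$ is measured on $\tau$. The outcomes are independent given $C$, so
\begin{equation}\label{eq:information}
I(C;\bX)=\E\,D(P_{\bX|C}\|Q^{\otimes K})-D(P_{\bX}\|Q^{\otimes K})
\le\sum_{k=1}^K\E\,D(P_{X_k|C}\|Q)\le Kn\eta ,
\end{equation}
where the last step is monotonicity under measurement.

The estimator is a function of $\bX$ and $\bff=(f(W_1),\dots,f(W_S))$, and it identifies $G$ whenever its error is at most $\epsilon$. Conditioning on the indicator of that event gives $H(G|\bff,\bX)\le h(P_\epsilon)+P_\epsilon\log M$. Therefore
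\begin{align*}
(1-P_\epsilon)\log M-h(P_\epsilon)&\le I(G;\bff,\bX)=I(G;\bff)+I(G;\bX|\bff)\\
&\le\beta(S)\log M+I(C;\bX),
\end{align*}
because $I(G;\bX|\bff)\le I(G,\bff;\bX)$ and $(G,\bff)$ is a function of $C$. Substituting \eqref{eq:information} yields \eqref{eq:lower}.
\end{proof}

\end{appendices}
\end{document}
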